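# Outrunning the Terminator: Dominating Iterated Variable Fixing and Quantile Strengthening in Equiprobable Chance Constrained Programs in Randomized Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

In a chance constrained program, fixing scenario variables makes quantile-based big-M coefficients smaller, and smaller coefficients allow more variables to be fixed. We ask what it costs to obtain everything this loop would find if it ran forever. The loop itself can need exponentially many rounds to fix one variable. Consider a linear problem over a polytope with $N$ equiprobable scenarios of $I$ constraints each, where at most $k$ scenarios may be violated. We give a randomized algorithm that solves $(NI)^{O(\log 2k)}$ linear programs and, with high probability, returns valid fixings, coefficients and a lower bound that are at least as strong as the limit of the loop. The exponent depends on neither the dimension nor the numerical data. Under the randomized exponential time hypothesis, a logarithmic exponent is necessary, even for a single chance constraint over the unit box. With arbitrary scenario probabilities, the task is NP-hard. For equiprobable scenarios, the same algorithm matches or improves the bound of the quantile closure of any fixed rank in polynomial time, although separation over the first closure is NP-hard.

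*Key words*: Chance Constraint; Variable Fixing; Big-M Strengthening; Quantile Closure

---

## 1. Introduction

A Regular Chance Constrained Program (RCCP) with $N$ equiprobable scenarios $\widehat\xi^1,\dots,\widehat\xi^N$ is the problem

$$v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \sum_{j\in[N]}\mathbb I\{g_{ij}(x)\le 0,\ \forall i\in[I]\}\ge N-k\Big\}.\tag{RCCP}$$

Here $\mathcal X\subseteq\mathbb R^n$, the *rows* $g_{ij}(x)=a_i(x)^\top\widehat\xi^j-b_i(x)$ are affine, and $k=\lfloor N\varepsilon\rfloor$ for a risk parameter $\varepsilon$. Adding $\theta\|a_i(x)\|_*$ to each row gives the distributionally robust program (DRCCP) under a type-$\infty$ Wasserstein ambiguity set of radius $\theta$. The RCCP is NP-hard (Luedtke et al. 2010), and it is usually solved through the formulation

$$\min_{x\in\mathcal X,\ z\in\{0,1\}^N}\Big\{c^\top x:\ g_{ij}(x)\le M_{ij}(1-z_j),\ \forall i,j,\quad \sum_{j\in[N]}z_j\ge N-k\Big\}.\tag{1}$$

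Jiang and Xie (2023) preprocess (1) in one pass. They use an upper bound $v^U\ge v^*$ to fix some variables $z_j$, and then recompute the coefficients $M_{ij}$, which the fixings make smaller. The benefit also runs in the other direction. Each valid coefficient gives a valid inequality $g_{ij}(x)\le M_{ij}$, and these inequalities can rule out further scenarios. The two operations therefore form a loop, and we ask:

*What does it cost to obtain all the fixings and coefficients that this loop would produce if it were never stopped?*

Running the loop can take exponential time (Example 1). Enumerating the violated scenarios takes $N^{O(k)}$ linear programs. We show that the exponent $k$ can be replaced by $O(\log 2k)$ and, under a standard hypothesis, by nothing of smaller order.

### 1.1. Relevant Literature of Strengthening and Variable Fixing

The quantile rule for big-M coefficients studied here is that of Song et al. (2014); see also Luedtke (2014). Qiu et al. (2014) iterate a different rule, based on the continuous relaxation of (1), and Porras et al. (2023) combine that rule with constraint screening. Lv et al. (2024) and Van Dessel and Glineur (2025) give reductions for right-hand side and low-dimensional uncertainty, respectively. Jiang and Xie (2023) compute, for several distributions, the asymptotic fraction of variables fixed by one round of their single-scenario test. We know of no earlier complexity bound for matching the limit of the loop.

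Xie and Ahmed (2018) study quantile cuts in all directions. They prove that the iterated closures converge to the convex hull of the feasible region and that separation over the first closure is NP-hard. We show that this hardness does not prevent one from computing an equally good bound. Bienstock and Zuckerberg (2006) obtained an approximate result of this kind for Chvátal–Gomory closures of covering problems.

### 1.2. Relevant Literature of Propagation and Randomized Search

The limit of continuous bound propagation on linear constraints can be found by linear programming (Belotti et al. 2010). With integer rounding, deciding whether the limit is nonempty is NP-complete (Bordeaux et al. 2011). We show that matching the quantile loop has an intermediate, quasi-polynomial complexity.

Three of our tools are borrowed. Random thinning of search trees goes back to Knuth (1975), and Karger and Stein (1996) analyze a search through a critical branching process. Our counting argument uses the Kruskal–Katona theorem in the form given by Lovász (1979). Our lower bound makes cuts enumerate assignments lexicographically, an idea of Gomory (1963).

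### 1.3. Summary of Contributions

Scenarios are equiprobable unless stated otherwise, and running times refer to linear problems over polytopes.

(i) We bound the number of scenario subsets whose feasible region the loop ever cuts. The bound is independent of the dimension and of the number of rounds (Theorem 1).

(ii) We give a randomized algorithm that dominates the limit of the loop, with high probability, using $(NI)^{O(\log 2k)}$ linear programs (Theorem 2). Its fixings and lower bound extend to type-$\infty$ Wasserstein DRCCPs, with convex programs as subproblems.

(iii) The same algorithm dominates the bound of every fixed-rank quantile closure in polynomial time (Theorem 3).

(iv) The logarithmic exponent in (ii) is optimal under the randomized exponential time hypothesis. With arbitrary scenario probabilities, the task is NP-hard (Theorem 4).

**Organization.** Section 2 defines the loop and Section 3 proves the counting bound. Section 4 presents the algorithm, Section 5 applies it to quantile closures, and Section 6 gives the lower bounds. Section 7 concludes.

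**Notation.** We write $[N]=\{1,\dots,N\}$, $s=N-k$ and $m=NI$, and we number the rows $g_\rho$, $\rho\in[m]$. An $r$-set is a set of $r$ scenarios. A maximum over the empty set is $-\infty$.

## 2. Iterated Variable Fixing and Strengthening

Throughout, $\mathcal X$ is compact and convex, the rows are finite convex functions on $\mathbb R^n$, $1\le k<N$, and $v^*\le v^U<\infty$. In the *linear case*, $\mathcal X$ is a polytope, the rows are affine, and the data are rational. For $j\in[N]$ and $T\subseteq[N]$, put

$$\mathcal Z_j=\{x: g_{ij}(x)\le0,\ \forall i\in[I]\},\qquad \mathcal K^0=\{x\in\mathcal X: c^\top x\le v^U\},\qquad \mathcal X_T=\mathcal K^0\cap\bigcap_{j\in T}\mathcal Z_j .$$

The set $\mathcal F=\bigcup_{|T|=s}\mathcal X_T$ consists of the feasible points of cost at most $v^U$, and it is nonempty. A coefficient $M_\rho$ is *valid* if $g_\rho\le M_\rho$ on $\mathcal F$. The fixing $z_j=0$ is *valid* if $\mathcal F\cap\mathcal Z_j=\emptyset$.

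**Algorithm 1** The Fixing and Strengthening Loop

For $t=1,2,\dots$:

1. Fix $z_j=0$ for every $j$ in $\mathcal S_0^t=\{j:\mathcal K^{t-1}\cap\mathcal Z_j=\emptyset\}$.
2. Compute $\eta^t_\rho(j)=\max\{g_\rho(x):x\in\mathcal K^{t-1}\cap\mathcal Z_j\}$ for all $\rho$ and $j$.
3. Let $M^t_\rho$ be the $(k+1)$st smallest of $\eta_\rho^t(1),\dots,\eta_\rho^t(N)$.
4. Set $\mathcal K^t=\{x\in\mathcal K^0:g_\rho(x)\le M_\rho^t,\ \forall\rho\}$.

Fixed scenarios have $\eta^t_\rho(j)=-\infty$, so Step 3 selects the $(k+1-|\mathcal S_0^t|)$th smallest value among the others. The first round is thus at least as strong as Steps 2 and 4 of algorithm 1 in Jiang and Xie (2023). Their Step 3 is treated in Corollary 3. We keep a row even if its scenario is fixed or its coefficient is negative. Variants that discard such rows are weaker, so our upper bounds cover them too.

The *limit* of the loop consists of

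$$M^\infty=\lim_t M^t,\qquad \mathcal S_0^\infty=\bigcup_t\mathcal S_0^t,\qquad \mathcal K^\infty=\bigcap_t\mathcal K^t,\qquad v^\infty=\min_{x\in\mathcal K^\infty}c^\top x.$$

**Lemma 1.** *The sequences $M^t$ and $\mathcal K^t$ are nonincreasing, and $\mathcal F\subseteq\mathcal K^\infty$. Moreover:*

*(i) $j\in\mathcal S_0^\infty$ if and only if $\mathcal K^\infty\cap\mathcal Z_j=\emptyset$;*

*(ii) $M^\infty_\rho$ is the $(k+1)$st smallest of the values $\max\{g_\rho(x):x\in\mathcal K^\infty\cap\mathcal Z_j\}$, $j\in[N]$;*

*(iii) if there are $k+1$ scenarios that are violated by every point of $\mathcal K^\infty\cap\{g_\rho>\beta\}$, then $g_\rho\le\beta$ on $\mathcal K^\infty$.*

*Proof.* Monotonicity follows by induction from $\mathcal K^1\subseteq\mathcal K^0$. A point of $\mathcal F$ satisfies at least one of any $k+1$ scenarios, so $\mathcal F\subseteq\mathcal K^{t-1}$ implies $\mathcal F\subseteq\mathcal K^t$. The sets $\mathcal K^t\cap\mathcal Z_j$ are nested and compact. This gives (i), and shows that $\eta^t_\rho(j)$ converges to the value in (ii). Under the hypothesis of (iii), $k+1$ of these values are at most $\beta$, so $M^\infty_\rho\le\beta$. □

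**Example 1.** Let $\mathcal X=[0,1]^4$, $c=0$, $v^U=0$, $k=2$ and $\mu=1-2^{-p}$ for a positive integer $p$. Take the seven scenarios

$$x_1+x_3\le\mu x_2,\quad x_2+x_4\le\mu x_1,\quad x_1\le0\ \text{(twice)},\quad x_2\le 0\ \text{(twice)},\quad x_1\ge\tfrac12 .$$

The third and fourth unit vectors are feasible. Hence the rows of the first, second and last scenarios never cut the face $x_3=x_4=0$.

Suppose the current upper bounds on $x_1$ and $x_2$ both equal $a\ge1/2$. For the row $x_1$, Step 2 gives the values $\mu a,a,0,0,a,a,a$. For the row $x_2$, it gives the same values in another order. Both bounds therefore become $\mu a$. The last scenario is fixed only when they drop below $1/2$. This takes $\Theta(2^p)$ rounds, although the input has $O(p)$ bits. ⋄

## 3. Theoretical Analysis of the Limit

Call $T\subseteq[N]$ *touched* if $\mathcal X_T\not\subseteq\mathcal K^\infty$. For $0\le r\le s$, let $\phi_r$ be the number of touched $r$-sets divided by $\binom sr$. A priori, $\phi_r$ could be as large as $\binom Nk$.

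**Theorem 1.** *For every $0\le r\le s$,*

$$\phi_r\le\Phi:=(3m)^{6\lceil\log_2k\rceil+1}.$$

The proof has two ingredients. Convexity limits the number of sets $\mathcal X_T$ that can straddle the boundary of the current region at any one moment. The Kruskal–Katona theorem then turns this into a bound over the whole run.

### 3.1. Scenario Subsets at One Moment

List the pairs $(t,\rho)$ with $M_\rho^t<M^{t-1}_\rho$ in lexicographic order, where $M^0_\rho=+\infty$. Call them *cuts* $u=1,2,\dots$. Cut $u=(t,\rho)$ is the inequality $g_\rho\le M_\rho^t$. Let $\mathcal P_u$ be the set of points of $\mathcal K^0$ that satisfy cuts $1,\dots,u$. Then $\mathcal P_0=\mathcal K^0$ and $\bigcap_u\mathcal P_u=\mathcal K^\infty$.

Let $G_u$ consist of $k+1$ scenarios with the smallest values $\eta_\rho^t(j)$. Since $\mathcal P_{u-1}\subseteq\mathcal K^{t-1}$,

$$\text{every point of }\mathcal P_{u-1}\setminus\mathcal P_u\text{ violates every scenario in }G_u.\tag{2}$$

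Say that $T$ is *exposed at $u$* if $\mathcal X_T$ meets $\mathcal P_{u-1}$ and is not contained in $\mathcal P_u$.

**Lemma 2.** *At most $m\binom sr$ of the $r$-sets are exposed at any given $u$.*

*Proof.* Let $A$ contain, for each row, its latest cut among $1,\dots,u$. Then $|A|\le m$ and $u\in A$. We show that if $T$ is exposed, then $\mathcal X_T$ meets $\mathcal P_{w-1}\setminus\mathcal P_w$ for some $w\in A$. By (2), $T$ then lies in the complement of $G_w$, which has $s-1$ elements, and the lemma follows.

If $\mathcal X_T$ meets $\mathcal P_{u-1}\setminus\mathcal P_u$, take $w=u$. Otherwise $\mathcal X_T$ contains points $x\in\mathcal P_u$ and $x'\notin\mathcal P_u$, and hence the segment between them. Let $\bar x$ be the last point of this segment in the closed set $\mathcal P_u$.

Each of the cuts $1,\dots,u$ outside $A$ was superseded by a strictly tighter one, so $\bar x$ satisfies it strictly. A point of the segment just beyond $\bar x$ therefore satisfies all these cuts and lies outside $\mathcal P_u$. The first cut that removes it belongs to $A$. □

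### 3.2. Scenario Subsets over the Whole Run

For $1\le r\le s$, define $h(r)=\sum_{i=0}^{r-1}1/(s-i)$. The *$r$-shadow* of a family of sets is the collection of $r$-element subsets of its members.

We use the following form of the Kruskal–Katona theorem (Lovász 1979, problem 13.31). A family of $\binom y{r'}$ sets of size $r'$, where $y\ge r'$ is real, has an $r$-shadow of size at least $\binom yr$ for each $1\le r\le r'$.

**Lemma 3.** *Let $1\le r\le r'\le s$ and $\lambda\ge1$. If a family $\mathcal A$ of $r'$-sets has an $r$-shadow of size at most $\lambda\binom sr$, then $|\mathcal A|\le\lambda^{h(r')/h(r)}\binom s{r'}$.*

*Proof.* We may assume that $|\mathcal A|=\binom{s+e}{r'}$ with $e>0$. Put

$$E(r)=\ln\frac{\binom{s+e}r}{\binom sr}=\sum_{i=0}^{r-1}\ln\Big(1+\frac e{s-i}\Big).$$

By the Kruskal–Katona theorem, $E(r)\le\ln\lambda$. The ratio $E(r)/h(r)$ is the average, with weights $1/(s-i)$, of the numbers $(s-i)\ln(1+e/(s-i))$ for $i<r$. These numbers decrease with $i$. Hence $E(r')/h(r')\le E(r)/h(r)$, which is the claim. □

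**Lemma 4.** *For $1\le r\le r'\le s$, we have $\phi_{r'}\le(\phi_r/m+1)\,(3m)^{h(r')/h(r)}$.*

*Proof.* Say that a touched set $T$ is *born* at the first $u$ for which $\mathcal X_T\not\subseteq\mathcal P_u$. At that moment it is exposed. If $T'\subseteq T$, then $\mathcal X_{T'}\supseteq\mathcal X_T$. So $T'$ is born no later than $T$, and it is exposed at every cut from its own birth to that of $T$.

Divide the cuts into consecutive blocks, ending a block as soon as at least $m\binom sr$ $r$-sets have been born in it. The last block may be infinite. There are at most $\phi_r/m+1$ blocks. By Lemma 2, at most $2m\binom sr$ $r$-sets are born in each.

Let $\mathcal A$ be the family of $r'$-sets born in one block. A member of its $r$-shadow is either born in that block or exposed at the first cut of the block. The shadow thus has at most $3m\binom sr$ members. Apply Lemma 3 with $\lambda=3m$ and sum over the blocks. □

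*Proof of Theorem 1.* Clearly $\phi_0\le1$. For $r'\ge1$, we show by induction on $p\ge0$ that

$$h(r')\le 2^p\ln(3m)/k\quad\Longrightarrow\quad\phi_{r'}\le(3m)^{6p+1}.$$

This suffices, because $h(s)\le1+\ln s\le\ln(3m)$.

For $p=0$, counting all $r'$-sets gives

$$\phi_{r'}\le\frac{\binom N{r'}}{\binom s{r'}}=\prod_{i=0}^{r'-1}\Big(1+\frac k{s-i}\Big)\le e^{kh(r')}\le3m .$$

For $p\ge1$, take the least $r\ge1$ with $h(r)\ge h(r')/6$. If $r=1$, then $\phi_r\le N/s\le3m$. If $r\ge2$, then

$$h(r)-h(r-1)=\frac1{s-r+1}\le\frac2{s-r+2}\le2h(r-1).$$

Thus $h(r)\le3h(r-1)<h(r')/2$, and the induction hypothesis applies to $r$.

In both cases $\phi_r\le(3m)^{6p-5}$. Since $m\ge2$, also $\phi_r/m+1\le(3m)^{6p-5}$. Lemma 4 now gives $\phi_{r'}\le(3m)^{6p+1}$. □

Theorem 1 also limits what the loop can achieve.

**Corollary 1.** *Let $0<\delta<1$ and $(N/k)\ln(\Phi/\delta)\le r\le s$. A uniformly random $r$-set $T$ satisfies $\mathcal X_T\subseteq\mathcal K^\infty$ with probability at least $1-\delta$.*

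*Proof.* The probability that $T$ is touched is at most $\Phi\binom sr/\binom Nr\le\Phi(1-k/N)^r\le\delta$. □

For a fixed risk parameter, the loop therefore gives, in any dimension and with probability at least $1-\delta$, no better lower bound than the program that enforces $O(\log m\log 2k+\log(1/\delta))$ random scenarios.

## 4. Dominating the Limit

### 4.1. A Thinned Search

Let $f:\mathcal K^0\to\mathbb R\cup\{-\infty\}$ be upper semicontinuous. Put $\psi(T)=\max_{\mathcal X_T}f$ and $f^*=\max_{\mathcal F}f$. The following best-first search adds one scenario at a time and discards most branches at random.

**Algorithm 2** Thinned Search with Parameters $R$ and $Q$

1. Create $R$ open root nodes, each labelled $\emptyset$.
2. If no node is open, return $-\infty$. Otherwise select an open node whose label $T$ has the largest $\psi(T)$.
3. If $|T|=s$, or $\psi(T)=-\infty$, or $Q$ nodes have been closed, return $\psi(T)$.
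4. Close the node. Independently for each $j\notin T$, with probability $1/(s-|T|)$, give it an open child labelled $T\cup\{j\}$. Go to Step 2.

**Proposition 1.** *Let $\beta\ge f^*$, let $\Lambda\ge1$ be an integer, and let $0<\delta<1$. Suppose that for each $r\le s$, at most $\Lambda\binom sr$ of the $r$-sets have $\psi(T)>\beta$. Given $\Lambda$, but not $\beta$, one can compute a value $\widehat f$ that satisfies $f^*\le\widehat f\le\beta$ with probability at least $1-\delta$, using $O(N^3\Lambda\log^2(2/\delta))$ evaluations of $\psi$.*

*Proof.* Generate the $R$ random trees to depth $s$ in advance, so that Algorithm 2 explores part of this forest.

**Step 1. The output is rarely below $f^*$.** Choose an $s$-set $S$ with $\psi(S)=f^*$. In one tree, let $Z_r$ count the nodes at depth $r$ whose labels lie in $S$. For $r<s$, each of them has a binomial number of such children, with parameters $s-r$ and $1/(s-r)$. This number has mean one and variance at most one. Hence $\mathbb E Z_s=1$ and $\mathbb EZ_s^2\le s+1$. By the Cauchy–Schwarz inequality, $\mathbb P\{Z_s>0\}\ge1/(s+1)$.

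Except with probability $e^{-R/(s+1)}$, some tree therefore contains a path from its root to a node labelled $S$. That path always has an open node, and every node on it has value at least $f^*$. The output is then at least $f^*$.

**Step 2. The output is rarely above $\beta$.** In one tree, the expected number of nodes carrying a given label of size $r$ is

$$\frac{r!}{s(s-1)\cdots(s-r+1)}=\binom sr^{-1}.$$

The forest thus has at most $R(s+1)\Lambda$ nodes of value above $\beta$ in expectation.

Suppose the output exceeds $\beta$. Every $s$-set has value at most $f^*\le\beta$, so the search stopped after closing $Q$ nodes. The selected values are nonincreasing over time, so all these nodes have value above $\beta$. By Markov's inequality, this has probability at most $R(s+1)\Lambda/Q$.

**Step 3. Repetition.** Take

$$D=\lceil\log_2(2/\delta)\rceil,\qquad R=\lceil(s+1)\ln(2D/\delta)\rceil,\qquad Q=2R(s+1)\Lambda .$$

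Let $\widehat f$ be the smallest output of $D$ independent runs. Then $\mathbb P\{\widehat f<f^*\}\le\delta/2$ and $\mathbb P\{\widehat f>\beta\}\le2^{-D}\le\delta/2$. Each run uses at most $1+NQ$ evaluations. □

Step 1 does not use the counting hypothesis. A smaller budget $Q$ may weaken the output, but the guarantee of validity is unchanged.

### 4.2. Fixings, Coefficients and Lower Bounds

Let $f_j$ be the function that equals $0$ on $\mathcal Z_j$ and $-\infty$ elsewhere.

**Theorem 2.** *In the linear case, for any $0<\delta<1$, there is a randomized algorithm that solves $(NI)^{O(\log2k)}\log^2(2/\delta)$ linear programs and returns $\widehat M$, $\widehat{\mathcal S}_0$ and $\widehat v$ such that, with probability at least $1-\delta$:*

*(i) the coefficients $\widehat M$ are valid, and $\widehat M\le M^\infty$;*

*(ii) the fixings $z_j=0$ for $j\in\widehat{\mathcal S}_0$ are valid, and $\widehat{\mathcal S}_0\supseteq\mathcal S_0^\infty$;*

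*(iii) $v^\infty\le\widehat v\le v^*$.*

*Each linear program uses only the original constraints and the cutoff $c^\top x\le v^U$.*

*Proof.* For a given $f$, take $\beta=\max_{\mathcal K^\infty}f$, which is at least $f^*$. Any set with $\psi(T)>\beta$ is touched. By Theorem 1, Proposition 1 applies with $\Lambda=\Phi$. We use it for $m+N+1$ functions, each with failure probability $\delta/(m+N+1)$.

For $f=g_\rho$, we have $\beta\le M^\infty_\rho$, and we set $\widehat M_\rho=\widehat f$.

For $f=f_j$, we put $j$ in $\widehat{\mathcal S}_0$ when $\widehat f=-\infty$. The inequality $f^*\le\widehat f$ makes this fixing valid. If $j\in\mathcal S_0^\infty$, then $\beta=-\infty$ by Lemma 1(i), so $j\in\widehat{\mathcal S}_0$.

For $f=-c^\top x$, we set $\widehat v=-\widehat f$.

In each case, evaluating $\psi$ is one linear program. □

In particular, if the loop closes the optimality gap, even only in the limit, then $v^*$ can be computed in randomized quasi-polynomial time.

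**Corollary 2.** *For convex rows, and in particular for DRCCPs under a type-$\infty$ Wasserstein ambiguity set, conclusions (ii) and (iii) of Theorem 2 can be obtained by solving the same number of convex programs exactly.*

*Proof.* Theorem 1 and Proposition 1 hold for convex rows. For $f=f_j$ and $f=-c^\top x$, evaluating $\psi$ is a convex program. □

For these DRCCPs, Step 2 of Algorithm 1 is itself NP-hard in general (Jiang and Xie 2023, theorem 2). Corollary 2 recovers all the resulting fixings without performing that step.

### 4.3. Adding Other Fixing Rules

A *state* $(M,\mathcal S_0,\mathcal S_1)$ consists of valid coefficients, valid fixings to zero, and a set $\mathcal S_1$ of scenarios satisfied throughout $\mathcal F$. A *monotone rule* adds valid fixings to a state, and its resulting sets never shrink when $M$ decreases or $\mathcal S_0,\mathcal S_1$ grow. One example is the infeasibility test in remark (ii) after corollary 1 of Jiang and Xie (2023), applied to one variable at a time with the inequalities $g_\rho\le M_\rho$ included.

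The *reduced instance* of a state intersects $\mathcal K^0$ with $\mathcal Z_j$ for $j\in\mathcal S_1$, and replaces $\mathcal Z_j$ by $\emptyset$ for $j\in\mathcal S_0$. It has the same set $\mathcal F$. The *extended loop* alternates the rule with a round of Algorithm 1, applied to the reduced instance with the current coefficients.

**Corollary 3.** *In the linear case, at most $N+1$ applications of Theorem 2 and of a monotone rule yield, with probability at least $1-(N+1)\delta$, a state at least as strong as every state of the extended loop.*

*Proof.* The preceding proofs use only that the sets $\mathcal Z_j$ are closed and convex, so they apply to reduced instances. Alternate Theorem 2 and the rule until a pass adds no fixing. This takes at most $N+1$ passes. Let $(\widehat M,\widehat{\mathcal S}_0,\widehat{\mathcal S}_1)$ be the final state, and let $M'$ and $\mathcal K'$ be the limit of Algorithm 1 on its reduced instance. Then $\widehat M\le M'$, and $\mathcal K'$ meets $\mathcal Z_j$ for all $j\notin\widehat{\mathcal S}_0$.

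We claim that every state of the extended loop satisfies $M\ge M'$, $\mathcal S_0\subseteq\widehat{\mathcal S}_0$ and $\mathcal S_1\subseteq\widehat{\mathcal S}_1$. This holds initially. The region of such a state contains $\mathcal K'$, so a round of Algorithm 1 preserves the claim by Lemma 1(ii). The rule preserves it because it is monotone and adds nothing to the final state. □

## 5. Dominating Quantile Closures

Algorithm 1 cuts in $m$ directions for infinitely many rounds. The quantile closures of Xie and Ahmed (2018) cut in all directions for a given number of rounds.

Put $\mathcal C^0=\mathcal K^0$. For $t\ge1$ and $a\in\mathbb R^n$, let $\beta^t(a)$ be the $(k+1)$st smallest of the values $\max\{a^\top x:x\in\mathcal C^{t-1}\cap\mathcal Z_j\}$, $j\in[N]$. The closure of rank $t$ is

$$\mathcal C^t=\{x\in\mathcal K^0:a^\top x\le\beta^t(a),\ \forall a\in\mathbb R^n\}.$$

It is compact and convex, and it contains $\mathcal F$. Including the objective cutoff only makes it smaller. Let $\Lambda_t=((n+1)(k+2))^t$.

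**Lemma 5.** *If $H\subseteq\mathcal K^0$ is compact, convex and disjoint from $\mathcal C^t$, then there is a family of at most $\Lambda_t$ $(k+1)$-sets such that each point of $H$ violates every scenario in some member of the family.*

*Proof.* For $t=0$, the set $H$ is empty. For $t\ge1$, the compact convex sets $H\cap\{a^\top x\le\beta^t(a)+\gamma\}$, where $a\in\mathbb R^n$ and $\gamma>0$, have empty intersection. By Helly's theorem, some $n+1$ of them have empty intersection. So $H$ is covered by $n+1$ sets of the form $H'=H\cap\{a^\top x\ge\beta^t(a)+\gamma\}$.

For each such $H'$, let $G$ consist of $k+1$ scenarios with the smallest values in the definition of $\beta^t(a)$. For $j\in G$, the set $H'\cap\mathcal Z_j$ is disjoint from $\mathcal C^{t-1}$, so the induction hypothesis applies to it. A point of $H'$ either violates all of $G$ or lies in one of these sets. In total we need at most $(n+1)(1+(k+1)\Lambda_{t-1})\le\Lambda_t$ sets. □

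**Theorem 3.** *In the linear case, let $f$ be affine or one of the functions $f_j$. Using $O(N^3\Lambda_t\log^2(2/\delta))$ linear programs, one can compute $\widehat f$ such that, with probability at least $1-\delta$,*

$$\max_{\mathcal F}f\le\widehat f\le\max_{\mathcal C^t}f .$$

*For fixed $t$, the running time is polynomial.*

*Proof.* Let $\beta=\max_{\mathcal C^t}f$. There are finitely many sets $T$, so we can choose a real $\beta'>\beta$ such that $\psi(T)>\beta$ implies $\psi(T)\ge\beta'$. Apply Lemma 5 to $H=\{x\in\mathcal K^0:f(x)\ge\beta'\}$.

If $\psi(T)>\beta$, then $\mathcal X_T$ meets $H$, so $T$ is disjoint from one of at most $\Lambda_t$ sets of size $k+1$. There are at most $\Lambda_t\binom{s-1}r$ such $r$-sets. Proposition 1 completes the proof. □

This is consistent with the NP-hardness of separation over the first closure, because $\widehat f$ may be strictly better than the closure bound.

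## 6. Lower Bounds

The randomized exponential time hypothesis states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$ (Impagliazzo and Paturi 2001, Dell et al. 2014).

We ask less of an algorithm here than Theorem 2 delivers. Say that it *matches the fixings of the loop* if, given an RCCP and $v^U$, it returns with probability at least $2/3$ a set $\widehat{\mathcal S}_0\supseteq\mathcal S_0^\infty$ whose fixing to zero preserves the optimal value of (1). For scenarios with unequal rational probabilities, the loop is defined by replacing each scenario with a proportional number of copies.

**Theorem 4.** *Consider linear RCCPs with $I=1$, $\mathcal X=[0,1]^n$ and input length $\ell$.*

*(i) For equiprobable scenarios, no algorithm matches the fixings of the loop in time $\ell^{o(\log\ell)}$, unless the randomized exponential time hypothesis fails.*

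*(ii) For arbitrary rational probabilities encoded in binary, the task is NP-hard. In particular, no polynomial-time algorithm matches the fixings unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See Appendix A. □

We make two remarks on Theorem 4.

(i) The instances in part (i) have $\log k=\Theta(\log\ell)$, so the exponent in Theorem 2 has the optimal order.

(ii) The construction uses always-satisfied scenarios to supply cutting directions. It therefore concerns Algorithm 1 as stated, which keeps rows with negative coefficients.

## 7. Conclusion

For linear RCCPs with equiprobable scenarios, the limit of variable fixing and quantile strengthening can be dominated in randomized quasi-polynomial time. Under the randomized exponential time hypothesis, the order of the exponent cannot be improved. For quantile closures of fixed rank, polynomial time suffices.

These are worst-case results. We have not optimized the constants and report no computations. The algorithm can return an invalid reduction with probability at most $\delta$, and we do not know a deterministic version. We also leave open the corresponding question for the relaxation-based strengthening of Qiu et al. (2014).

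## Appendix A. Proof of Theorem 4

Let $\varphi$ be a 3-CNF formula whose variables are divided into $L\ge1$ blocks of $d\ge1$ variables. We construct an RCCP with a scenario $j_0$ that has two properties. If $\varphi$ is satisfiable, every optimal solution of (1) has $z_{j_0}=1$. If it is not, then $j_0\in\mathcal S_0^\infty$. An algorithm that matches the fixings of the loop therefore decides $\varphi$.

**Step 1. The instance.** Let $B=2^d$. Identify $b\in\{0,\dots,B-1\}$ with its binary expansion in $\mathbb F_2^d$, and thus with an assignment to a block. The decision variables are $y_b^l\in[0,1]$ for *levels* $l=0,\dots,L$ and values $b=0,\dots,B-1$. Set

$$k=B\sum_{l=0}^L3^{L-l},\qquad \kappa=\frac1{2B^2},\qquad\Gamma=2B^2+1 .$$

The objective is to minimize $y^0_1$, and $v^U=1$. There are three kinds of scenarios, each consisting of one inequality.

*Structural scenarios.* Let $Y$ be the polytope in the unit box defined by $\sum_by^l_b=1$ for all $l$, by $y^0_b=0$ for $b\ge2$, and, for every clause, by

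$$\sum_{\text{literals }\lambda\text{ of the clause}}\ \ \sum_{b\text{ making }\lambda\text{ true}}y_b^{\,l(\lambda)}\ \ge\ y^0_0 .$$

Here $l(\lambda)\in[L]$ is the block of the literal $\lambda$. Write each equation as two inequalities, and include $k+1$ copies of every inequality. Then $\mathcal F\subseteq Y$, and $\mathcal K^\infty\subseteq Y$ by Lemma 1(iii).

*Code scenarios.* For each level $l$ and each $(\alpha,\omega)\in\mathbb F_2^d\times\mathbb F_2$, include $3^{L-l}$ copies of

$$\sum_{b:\ \langle\alpha,b\rangle\ne\omega}y_b^l\le0 .$$

Let $j_0$ be one copy of the level-$0$ inequality with $\alpha=1$ and $\omega=0$. On $Y$, it says that $y^0_1\le0$.

*Auxiliary scenarios.* Define $U_{-1}=0$ and $U_l(y)=\Gamma U_{l-1}(y)+2\sum_bb\,y^l_b$. For all $0\le i\le l\le L$ and all $b,b'$, include

$$y^l_b+\kappa y^i_{b'}-U_{l-1}(y)\le2 .$$

These inequalities hold throughout the unit box. The risk parameter is $k/N$.

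**Step 2. The feasible points.** The condition $y^l_b>0$ violates a specific set of $B$ of the $2B$ distinct code inequalities of level $l$. For $b\ne b'$, the conditions $y^l_b>0$ and $y^l_{b'}>0$ together violate a specific set of $3B/2$ of them, because $\langle\alpha,b\rangle\ne\langle\alpha,b'\rangle$ for half of all $\alpha$.

So a point of $Y$ is feasible exactly when every $y^l$ is a unit vector, and it then violates exactly $k$ scenarios. Every such choice with $y^0_1=1$ lies in $Y$, so $v^*\le v^U$. Those with $y^0_0=1$ lie in $Y$ exactly when they encode a satisfying assignment. If $\varphi$ is satisfiable, every optimal point thus satisfies $j_0$ and uses the whole violation budget. This forces $z_{j_0}=1$.

We also need the following fact. Fix $i$, values $b_0,\dots,b_i$, and $b'\ne b_i$. Then

$$\text{some }k+1\text{ scenarios are violated by every }y\ge0\text{ with }y^0_{b_0},\dots,y^i_{b_i},\,y^i_{b'}>0.\tag{3}$$

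Indeed, the violated sets identified above contain $B\sum_{u\le i}3^{L-u}+\frac B2\,3^{L-i}=k+\frac B2$ scenarios.

**Step 3. The limit when $\varphi$ is unsatisfiable.** Consider the tree of words $w=(b_0,\dots,b_l)$ with $b_0=0$ and $0\le l\le L$. For a given word, define affine functions by

$$\sigma_{-1}=0,\qquad \sigma_i=\Gamma\sigma_{i-1}+2\sum_b(b-b_i)\,y_b^i\quad(0\le i\le l).$$

The function $\sigma_i$ depends only on the prefix $(b_0,\dots,b_i)$. On $Y$, it differs from $U_i$ by a constant.

We prove that for every word, all points of $\mathcal K^\infty$ satisfy

$$y^l_{b_l}\le\kappa\,(1-y^l_{b'})+\sigma_{l-1}\qquad\text{for all }b'\ne b_l.\tag{4}$$

We proceed by induction in post-order, visiting children in increasing order. When $w$ is reached, (4) is known for its children and for each word $(b_0,\dots,b_{i-1},b)$ with $i\le l$ and $b<b_i$.

*(a) On $\mathcal K^\infty$, we have $\sigma_{l-1}\ge\sum_{i<l}(1-y^i_{b_i})$.* Let $i<l$, and suppose that $\sigma_{i-1}\ge0$. For $b<b_i$, the induction hypothesis gives $y^i_b\le\kappa(1-y^i_{b_i})+\sigma_{i-1}$. Therefore

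$$\sum_b(b-b_i)y^i_b\ \ge\ (1-y^i_{b_i})-B\sum_{b<b_i}y^i_b\ \ge\ \tfrac12(1-y^i_{b_i})-B^2\sigma_{i-1}.$$

It follows that $\sigma_i\ge\sigma_{i-1}+(1-y^i_{b_i})$. Iterating from $i=0$ proves (a).

*(b) No point of $\mathcal K^\infty$ has $y^i_{b_i}=1$ for all $i\le l$.* If $l=L$, such a point would encode a satisfying assignment. If $l<L$, it would have $\sigma_l=0$. Inequality (4) for the children of $w$ would then give $\sum_by^{l+1}_b\le B\kappa<1$, a contradiction.

*(c) Inequality (4) holds for $w$.* Put $g=y^l_{b_l}-\sigma_{l-1}$ and $\tau=\max\{\kappa,\max_{\mathcal K^\infty}g\}$. Fix $i\le l$ and $b'\ne b_i$. Consider any point of $\mathcal K^\infty$ with $g+\kappa y^i_{b'}>\tau$.

This point has $y^i_{b'}>0$, because $g\le\tau$. It also has $g>0$, because $\tau\ge\kappa$. By (a),

$$1\ge y^l_{b_l}>\sigma_{l-1}\ge\sum_{u<l}(1-y^u_{b_u})\ge0 .$$

Hence $y^u_{b_u}>0$ for all $u\le l$. By (3), all such points violate a common set of $k+1$ scenarios. On $Y$, the function $g+\kappa y^i_{b'}$ differs from an auxiliary row by a constant. Lemma 1(iii) therefore yields

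$$g+\kappa y^i_{b'}\le\tau\quad\text{on }\mathcal K^\infty,\qquad\text{for all }i\le l\text{ and }b'\ne b_i .$$

If $\tau>\kappa$, a maximizer of $g$ over $\mathcal K^\infty$ has $y^i_{b'}=0$ for all these pairs, which contradicts (b). So $\tau=\kappa$, and the case $i=l$ is (4). This completes the induction.

For the root $w=(0)$, inequality (4) gives $y^0_0\le\kappa<1$ on $\mathcal K^\infty$. Every point of $\mathcal K^\infty$ thus has $y^0_1>0$ and violates $j_0$. By Lemma 1(i), $j_0\in\mathcal S_0^\infty$.

**Step 4. The size of the instance.** The dimension and the number of distinct inequalities are polynomial in $B$, $L$ and the number of clauses. All coefficients and multiplicities have $O(Ld)$ bits.

For part (i), pad a formula on $\nu$ variables so that $d=L=\lceil\sqrt\nu\rceil$, and remove repeated clauses. With every copy listed as a separate equiprobable scenario, the instance can be written in time $2^{O(L)}$. It has $\ell=2^{\Theta(L)}$ and $k=2^{\Theta(L)}$. A running time of $\ell^{o(\log\ell)}$ would decide $\varphi$ in time $2^{o(L^2)}=2^{o(\nu)}$.

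For part (ii), take $d=1$ and $L=\nu$. Merge the copies of each inequality into one scenario, with probability proportional to its multiplicity. The reduction then takes polynomial time. □
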